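# Unbeatable Policies for Linear Contextual Bandits: Greedy Is Optimal up to an Additive Constant Whenever Any Policy Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a bandit policy *unbeatable* if, against every competing policy and at Lebesgue-almost every parameter, its regret exceeds the competitor's by at most a constant, uniformly in the horizon. We characterize the linear contextual bandits that admit such a policy. For Gaussian noise and i.i.d. contexts with more than two moments, one exists if and only if the optimal arms span the feature space at almost every parameter. In that case a greedy algorithm with a safeguard of finite total cost is unbeatable. The safeguard is unnecessary if each arm has a density, and also for many discrete and singular distributions. No margin or anti-concentration condition is used. We also determine exactly when the regret of *every* policy equals the regret of greedy plus the policy's own expenditure on exploration, up to an error of roughly the square root of that expenditure.

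## 1 Introduction

In a linear contextual bandit, a greedy algorithm fits the reward model by least squares and pulls the arm that looks best. It is simple, and it never sacrifices the current user for the sake of later ones. It can also fail to learn. A line of work shows that randomness in the contexts prevents this failure [3, 9, 10, 12].

Kim and Oh [10] asked which context distributions make greedy efficient, and how they can be characterized. They proved poly-logarithmic regret under a Local Anti-Concentration (LAC) condition, which bounds the gradient of the log density. They left discrete and untruncated heavy-tailed contexts open.

A good regret rate does not show that exploration is useless. Another policy might have half the regret on the same instance, or save an amount that grows with the horizon. This leads to two questions.

> *Can any policy gain more than a constant over greedy on the instance at hand?*
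> *For which context distributions does a best policy exist at all?*

We answer both. The comparison is frequentist and additive. The competitor may know the context distribution and need not be consistent. The regret of greedy is typically unbounded for continuous contexts, so the result compares two divergent quantities to within a constant.

**Table 1: Guarantees for greedy linear contextual bandits**

| Paper | Contexts | Guarantee |
|---|---|---|
| Kannan et al. [9] | Gaussian perturbations | $\tilde O(\sqrt T)$ regret |
| Bastani et al. [3] | Covariate diversity and margin | $O(\log T)$ regret |
| Raghavan et al. [12] | Gaussian perturbations | Bayesian regret within a polylogarithmic factor of any policy |
| Kim and Oh [10] | LAC densities | $O(\operatorname{poly}\log T)$ regret |
| **This work** | Any law with $2+\delta$ moments and a positive diversity constant | Within an additive $O(1)$ of any policy, at almost every parameter |

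### 1.1 Contributions

- **A characterization.** An unbeatable policy exists exactly when the optimal arms span $\mathbb R^d$ at almost every parameter. A guarded greedy algorithm is then unbeatable (Theorem 1).
- **Optimality of plain greedy.** The analysis in [10] rests on a diversity constant and a margin constant. Diversity alone makes greedy unbeatable (Theorem 2). This covers i.i.d. contexts satisfying the assumptions of [10], untruncated Student's $t$ contexts with more than two degrees of freedom, and many discrete laws.
- **A regret formula for all policies.** Regret equals greedy's regret plus total exploration cost, up to a smaller error. This holds exactly when no hyperplane through the origin almost surely contains an arm (Theorem 3).

### 1.2 Related Work

The closest result on greedy is that of Raghavan et al. [12], whose comparison is Bayesian and multiplicative. Woodroofe [18] and Sarkar [14] proved asymptotic optimality of the myopic rule in discounted Bayesian one-armed problems with a covariate. Slivkins, Xu and Zuo [15] characterize linear versus sublinear regret of greedy for finite reward structures. Our safeguard follows the idea of Greedy-First [3].

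The spanning condition is due to Hao, Lattimore and Szepesvári [7]. For finitely many contexts, they found the optimal coefficient of $\log T$ among consistent policies, and they named continuous contexts as an open direction. With finitely many contexts, spanning gives LinUCB bounded regret and is necessary for it to have sub-logarithmic regret [7, 11]. A bounded regret is trivially optimal up to a constant. The difficulty here is that the optimal regret diverges.

For logarithmic loss, lower bounds that hold outside a null set of parameters go back to Rissanen [13] and Dawid [5]; see also [2]. They motivate our definition. Their proofs exploit the link between that loss and likelihood ratios, which bandit regret lacks.

We borrow three devices: writing regret as a Bregman divergence of a support function [8], padding a martingale to a prescribed variance [4], and differentiating an entropy along the heat flow, as in de Bruijn's identity [16].

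## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. The density of $N(0,\Gamma)$ is $\varphi_\Gamma$, and $\varphi_s:=\varphi_{sI}$. "Almost every" (a.e.) parameter refers to Lebesgue measure on $\mathbb R^d$. We set
$$\psi(u):=\sqrt{1+u}\,\log(e+u).$$

### 2.2 Linear Contextual Bandits with Stochastic Contexts

In round $t$ the agent sees $K\ge2$ vectors $\mathbf X(t)=(X_1(t),\dots,X_K(t))$ in $\mathbb R^d$. It chooses one of them, $x_t$, and observes $y_t=\langle x_t,\theta\rangle+\eta_t$.

A *policy* makes this choice measurably from the history $\mathcal H_{t-1}$, the current contexts and a fresh random seed. The history includes past contexts and seeds. The Gram matrix and ridge estimator are
$$V_n=\sum_{t\le n}x_tx_t^\top,\qquad \hat\theta_n=(I+V_n)^{-1}\sum_{t\le n}x_ty_t .$$
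The *regret* and the *exploration cost* of a policy $\pi$ are
$$\mathrm{Reg}_\pi(T,\theta)=\sum_{t=1}^T\mathbb E_\theta\max_i\langle X_i(t)-x_t,\theta\rangle,\qquad
\mathrm{Expl}_\pi(T,\theta)=\sum_{t=1}^T\mathbb E_\theta\max_i\langle X_i(t)-x_t,\hat\theta_{t-1}\rangle .$$
Thus the exploration cost is the reward that the policy gives up according to its own data.

Let $\mathbf X$ denote a generic context tuple, and put $\|\mathbf X\|=\max_i|X_i|$. For $b\ne0$, let $x(b)$ be the first $X_i$ that maximizes $\langle X_i,b\rangle$. Fix $\theta_0\neq0$ and set $x(0):=x(\theta_0)$. Finally, let
$$\Sigma(b):=\mathbb E\big[x(b)x(b)^\top\big].$$

### 2.3 Two Greedy Algorithms

In round $n+1$ the algorithms act as follows.

- **LinGreedy** [10] plays $x\big(V_n^{-1}\sum_{t\le n}x_ty_t\big)$ if $V_n$ is invertible, and $x(\theta_0)$ otherwise.
- **GuardedGreedy** plays a uniformly random arm if $\lambda_{\min}(V_n)<\sqrt n$, and $x(\hat\theta_n)$ otherwise.

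Neither uses the horizon, the noise level or the context distribution.

## 3 Unbeatable Policies

**Definition 1.** A policy $\pi^\star$ is *unbeatable* if, for every policy $\pi$,
$$\sup_{T\ge1}\big[\mathrm{Reg}_{\pi^\star}(T,\theta)-\mathrm{Reg}_\pi(T,\theta)\big]<\infty\qquad\text{for a.e. }\theta .$$

### 3.1 Intuition of the Definition

An exceptional set depending on $\pi$ must be allowed, because the policy that always plays $x(\theta_1)$ has zero regret at $\theta_1$. The usual remedy is to admit only consistent competitors. Definition 1 admits all competitors and discards a null set instead.

### 3.2 Three Classes of Context Distributions

**Definition 2.** A context distribution is

- *spanning* if $\Sigma(\theta)$ is invertible for a.e. $\theta$;
- *diverse* if $\inf_b\lambda_{\min}(\Sigma(b))>0$;
- *transversal* if $\mathbb P[\langle X_i,v\rangle\ne0\text{ for all }i]>0$ for every $v\neq0$.

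Diversity is the positive diversity constant of [10], and it implies spanning. For a transversal law with finite variance, the continuous function $v\mapsto\mathbb E\min_i\langle X_i,v\rangle^2$ has a positive minimum $\lambda$ on the unit sphere. Hence
$$\mathbb E[x_{t+1}x_{t+1}^\top\mid\mathcal H_t]\succeq\lambda I\quad\text{for all }t,\tag{1}$$
under every policy. In particular, such a law is diverse.

**Examples.** A law is transversal if each arm has a density, whatever the dependence between arms. This includes the LAC class. It is also transversal if the arms are independent and none is confined to a hyperplane through the origin, as with uniform draws from $\{-1,1\}^d$. A fixed action set in dimension $d\ge2$ is not spanning.

## 4 Statistical Challenges

**Challenge 1: no margin condition.** The context law may be singular, and near ties between arms are uncontrolled.

**Challenge 2: the competitor chooses its own data.** Regret per round is typically of order $1/n$. The information collected by two adaptive policies must be compared precisely enough to leave a summable error.

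**Challenge 3: superefficiency.** A competitor can favor one set of parameters for a while and then switch to another. A Bayesian comparison at each horizon does not exclude unbounded gains, since the horizon at which the competitor leads may depend on $\theta$.

## 5 Regret Analysis

The following assumptions hold throughout.

**Assumption 1 (Contexts).** The tuples $\mathbf X(t)$ are i.i.d., $\mathbb E\|\mathbf X\|^p<\infty$ for some $p>2$, and $\sum_i\mathbb E[X_iX_i^\top]$ is invertible.

**Assumption 2 (Noise).** The $\eta_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of contexts and seeds.

**Discussion of the assumptions.** Invertibility only removes directions that no arm ever uses. Gaussian noise is the standard setting for instance-wise lower bounds [7, 12]. By rescaling rewards, we take $\sigma=1$.

### 5.1 When a Best Policy Exists

**Theorem 1.** *An unbeatable policy exists if and only if the context distribution is spanning. In that case GuardedGreedy is unbeatable, and at a.e. $\theta$ it has bounded exploration cost and $O(\log T)$ regret.*

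**Theorem 2.** *If the context distribution is diverse, then LinGreedy is unbeatable and has $O(\log T)$ regret at a.e. $\theta$.*

**Discussion of Theorems 1 and 2.** There are exactly two regimes. In the first, a finite amount of exploration is optimal, and nothing improves on it by more than a constant outside a null set. In the second, every policy is beaten by an unbounded amount on a set of positive measure.

### 5.2 The Regret of an Arbitrary Policy

**Theorem 3.** *The following are equivalent.*

1. *The context distribution is transversal.*
2. *For every policy $\pi$ and a.e. $\theta$, there is $C<\infty$ such that for all $T$,*
$$\big|\mathrm{Reg}_\pi(T,\theta)-\mathrm{Reg}_{\rm LinGreedy}(T,\theta)-\mathrm{Expl}_\pi(T,\theta)\big|\le C\,\psi\big(\mathrm{Expl}_\pi(T,\theta)\big).$$

**Discussion of Theorem 3.** With transversal contexts, a policy that spends $u$ on exploration recovers at most $O(\sqrt u\log u)$ of it as $u\to\infty$. The error has no other dependence on $T$. This applies to LinUCB, Thompson sampling and $\varepsilon$-greedy under any tuning. It also identifies all unbeatable policies: they are those whose total exploration cost is finite at a.e. $\theta$.

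### 5.3 Proof Sketch

Alexandrov's theorem supplies a substitute for the margin condition at a.e. $\theta$ (Appendix A). We then complete the data of any policy to a Gaussian experiment whose law does not depend on the policy. This splits regret into a common benchmark, a nonnegative cost and a signed cross term (Appendix B).

The main step is a maximal inequality for the cross term (Appendix C). Choosing the competitor's best horizon for each $\theta$ produces a decreasing sequence of parameter sets. The gain on these sets is bounded by the decrease of a heat-flow functional, so it telescopes.

Appendix D relates the nonnegative cost to the exploration cost. Appendix E proves the positive results, and Appendix F proves the converses.

# Appendix

## A Margin Behavior at Almost Every Parameter

Put $H(a)=\max_i\langle X_i,a\rangle$, $h(a)=\mathbb EH(a)$ and $g(a)=\mathbb Ex(a)$. The function $h$ is convex, positively homogeneous and Lipschitz. The vector $g(a)$ is a subgradient at $a$, and $h(a)=\langle g(a),a\rangle$.

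A *selection* is a random vector that almost surely equals one of the $X_i$. It may depend on additional randomness. If $\mu$ is the mean of a selection, define
$$L(a,\mu):=h(a)-\langle a,\mu\rangle\ge0,\qquad D(a,b):=L(a,g(b)).$$
Note that
$$D(b+u,b)+D(b-u,b)=h(b+u)+h(b-u)-2h(b).\tag{2}$$

For any policy, $\mu_n:=\mathbb E[x_{n+1}\mid\mathcal H_n]$ is the mean of a selection. As a function of the history, it does not involve $\theta$. Dropping $\pi$ and $\theta$ from the notation,
$$\mathrm{Reg}(T)=\sum_{n=0}^{T-1}r_n\ \text{ with }\ r_n:=\mathbb EL(\theta,\mu_n),\qquad \mathrm{Expl}(T)=\sum_{n=1}^{T-1}\mathbb EL(\hat\theta_n,\mu_n).$$

For an integer $M\ge1$, define the compact set
$$F_M:=\{\theta:\ |\theta|\le M,\ \ h(\theta+u)+h(\theta-u)-2h(\theta)\le M|u|^2\text{ for all }u\}.$$
Alexandrov's theorem states that a finite convex function has a second-order Taylor expansion at almost every point [6, §6.4]. This controls small $u$, and the Lipschitz property controls the rest. Hence the increasing union $\bigcup_MF_M$ has full measure.

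Set $\kappa:=\frac12-\frac1p\in(0,\frac12)$. In Appendices A–C, constants $C,c,c_1,c_2$ depend only on $M$, $p$ and the context law.

**Lemma 1.** *Let $\theta\in F_M$ and $a,b\in\mathbb R^d$, and let $x$ be a selection with mean $\mu$. Then:*

- *(a)* $D(a,\theta)\le M|a-\theta|^2$ *and* $L(\theta,\mu)\le2L(a,\mu)+4M|a-\theta|^2$.
- *(b)* $\mathbb E|x-x(\theta)|\le CL(\theta,\mu)^{1/2}$ *and* $\mathbb E\big[\|\mathbf X\|\,|x-x(\theta)|\big]\le CL(\theta,\mu)^\kappa$.
- *(c)* $D(\theta,a)\le C|a-\theta|^2$ *and* $\|\Sigma(a)-\Sigma(\theta)\|\le C|a-\theta|^{2\kappa}$.
- *(d)* $|L(a,\mu)-L(b,\mu)|\le C|a-b|\big(L(\theta,\mu)^{1/2}+|a-\theta|+|b-\theta|\big)$.

*Proof.* (a) The first bound follows from (2). For the second,
$$2L(a,\mu)-L(\theta,\mu)\ge2h(a)-h(\theta)-h(2a-\theta)=2D(a,\theta)-D(2a-\theta,\theta)\ge-4M|a-\theta|^2.$$

(b) For a coordinate vector $e_k$ and $s>0$,
$$\pm s\langle x-x(\theta),e_k\rangle\le\big[H(\theta\pm se_k)-\langle x(\theta),\theta\pm se_k\rangle\big]+\big[H(\theta)-\langle x,\theta\rangle\big].$$
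The two versions of the first bracket are nonnegative, and their sum has mean at most $Ms^2$. Thus $\mathbb E|\langle x-x(\theta),e_k\rangle|\le Ms+L(\theta,\mu)/s$. Optimizing over $s$ and summing over $k$ gives the first bound.

For the second, use $\|\mathbf X\||x-x(\theta)|\le2\|\mathbf X\|^{1+2/p}|x-x(\theta)|^{2\kappa}$ and Hölder's inequality with exponents $p/2$ and $1/(2\kappa)$. The required moment has order $p/2+1\le p$.

(c) By (b),
$$D(\theta,a)=\langle\theta,g(\theta)-g(a)\rangle\le\langle\theta-a,g(\theta)-g(a)\rangle\le C|a-\theta|\,D(\theta,a)^{1/2}.$$
This proves the first bound. The second follows from (b) with $x=x(a)$, because
$$\|xx^\top-x(\theta)x(\theta)^\top\|\le2\|\mathbf X\|\,|x-x(\theta)|.\tag{3}$$

(d) The convex function $L(\cdot,\mu)$ has subgradient $g(a)-\mu$ at $a$. By (b) and (c), its norm is at most $C(|a-\theta|+L(\theta,\mu)^{1/2})$. The same holds at $b$. ∎

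**Lemma 2.** *For every policy and $\theta\in F_M$,*
$$\mathbb E\|V_n/n-\Sigma(\theta)\|\le C\big((1+\mathrm{Reg}(n))/n\big)^\kappa .$$

*Proof.* Let $x_t^\star$ be the vector $x(\theta)$ of round $t$. By (3), Lemma 1(b) and Jensen's inequality, replacing each $x_t$ by $x_t^\star$ changes $V_n/n$ by at most $C(\mathrm{Reg}(n)/n)^\kappa$ in expected norm.

The matrices $x_t^\star x_t^{\star\top}$ are i.i.d. with mean $\Sigma(\theta)$. Truncating at $\|\mathbf X\|\le R$ bounds the expected deviation of their average by $C(R^2n^{-1/2}+R^{2-p})$. Take $R=n^{1/(2p)}$. ∎

## B A Common Gaussian Experiment

Fix $M$, a policy and $n\ge1$. The following construction is used only in the analysis.

### B.1 Completing the Data

Let $\bar\Sigma(z)$ be $\Sigma(z)$ with every eigenvalue below $1/M$ raised to $1/M$. This operation is the Frobenius projection onto a convex set, so
$$\|\bar\Sigma(z)-\bar\Sigma(\theta)\|\le\sqrt d\,\|\Sigma(z)-\Sigma(\theta)\|.$$
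Take $\xi,\xi'\sim N(0,I)$, independent of each other and of everything else. Set
$$Z=\theta+n^{-1/4}\xi,\qquad W=n\big(\bar\Sigma(Z)+2n^{-\kappa/4}I\big),\qquad\Gamma=(W+\sqrt n\,I)^{-1}.$$
For suitable $c_1,c_2>0$,
$$\frac{2c_1}nI\preceq\Gamma\preceq\frac{c_2}nI.\tag{4}$$

For $t\le n$, put $x_t'=x_t\mathbf 1\{V_t\preceq W\}$ and $y'_t=\langle x'_t,\theta\rangle+\eta_t$. This keeps the policy's observations until its Gram matrix would stop being dominated by $W$.

Append $d$ observations $(x'_t,y'_t)$ from the same linear model. Their regressors are the columns of $(W-\sum_{t\le n}x_t'x_t'^\top)^{1/2}$, and their noises are the coordinates of $\xi'$. The total Gram matrix is now exactly $W$. Define
$$Y_n:=\Gamma\Big(\sqrt n\,Z+\sum_{t\le n+d}x_t'y_t'\Big),\qquad\Omega_n:=\{V_n\preceq W\}.$$

Let $\mathcal D_n$ consist of $Z$, the contexts and seeds of the first $n$ rounds, and all the $y'_t$. Each $x_t'$ is computed, without using $\theta$, from $Z$, the contexts, the seeds and $y'_1,\dots,y'_{t-1}$. The event $\Omega_n$ is determined by $\mathcal D_n$. On $\Omega_n$, so is $\mu_n$.

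Write $\mathbb E^z$ for expectation in the Bayesian model in which $Z=z$ and $\theta\sim N(z,n^{-1/2}I)$. By symmetry of the Gaussian kernel,
$$\int\mathbb E_\theta[\,\cdot\,]\,d\theta=\int\mathbb E^z[\,\cdot\,]\,dz.\tag{5}$$

**Lemma 3.**

- *(a) Under $\mathbb P_\theta$, the law of $Y_n$ does not depend on the policy, and $\|Y_n-\theta\|_p\le Cn^{-1/2}$.*
- *(b) Under $\mathbb E^z$, the conditional law of $\theta$ given $\mathcal D_n$ is $N(Y_n,\Gamma)$.*
- *(c) For measurable $f\ge0$, $\int\mathbb E^zf(Y_n)\,dz\le C\int f(y)\,dy$.*

*Proof.* (a) Let $N=\sum_tx_t'(y'_t-\langle x_t',\theta\rangle)$. For each $a$, the variable $\exp(\langle a,N\rangle-\frac12a^\top Wa)$ is a product of $n+d$ factors, each of conditional mean one given its past and $Z$. Hence $N\sim N(0,W)$ given $Z$. Both claims follow from $Y_n-\theta=\Gamma(N+n^{1/4}\xi)$.

(b) The posterior density is proportional to
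$$\exp\Big(-\tfrac{\sqrt n}2|\theta-z|^2-\tfrac12\sum_t(y_t'-\langle x_t',\theta\rangle)^2\Big).$$
Complete the square.

(c) Given $z$, the matrix $\Gamma$ is deterministic. By (b), $\theta-Y_n$ is independent of $Y_n$, so $Y_n\sim N(z,n^{-1/2}I-\Gamma)$. Since $W\succeq nI/M$, this covariance lies between $n^{-1/2}I/(M+1)$ and $n^{-1/2}I$. The density of $Y_n$ is therefore at most $C\varphi_{n^{-1/2}}(y-z)$. Integrate over $z$. ∎

### B.2 Decomposing the Regret

Let $\theta\in F_M$. Set $Y_n^*=Y_n$ on $\Omega_n$ and $Y_n^*=\theta$ otherwise. Define
$$\omega_n:=\mathbb EL(Y_n^*,\mu_n)\ge0,\qquad\chi_n:=\mathbb E\big[\langle\theta-Y_n,g(Y_n)-\mu_n\rangle\mathbf 1_{\Omega_n}\big],$$
$$U(T):=\sum_{n=1}^{T-1}\omega_n,\qquad\Lambda(T):=\sum_{n=1}^{T-1}\mathbb ED(\theta,Y_n).$$
By Lemma 3(a), **the benchmark $\Lambda$ is the same for all policies.**

Apply the identity $L(\theta,\mu)=D(\theta,y)+L(y,\mu)+\langle\theta-y,g(y)-\mu\rangle$ on $\Omega_n$. It gives
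$$r_n=\mathbb ED(\theta,Y_n)+\omega_n+\chi_n-\mathbb E\big[D(\theta,Y_n)\mathbf 1_{\Omega_n^c}\big].\tag{6}$$
Lemma 1(a) with $a=Y_n^*$ also gives
$$r_n\le2\omega_n+C/n.\tag{7}$$

Let $G_n$ be the event that both $\|V_n/n-\Sigma(\theta)\|$ and $\|\bar\Sigma(Z)-\bar\Sigma(\theta)\|$ are at most $n^{-\kappa/4}$. On $G_n$,
$$0\preceq W-V_n-n\big(\bar\Sigma(\theta)-\Sigma(\theta)\big)\preceq4n^{1-\kappa/4}I.\tag{8}$$
In particular, $G_n\subset\Omega_n$. Put
$$\rho_n:=\min\{1,(1+\mathrm{Reg}(n))\,n^{-1/4}\}^{\kappa^2},$$
and note that $\rho_n^2\ge n^{-\kappa/4}$. Lemmas 1(c) and 2, with Markov's inequality, give $\mathbb P[G_n^c]\le C\rho_n^{1/\kappa}$. By Hölder's inequality, every random vector $\zeta$ satisfies
$$\mathbb E\big[|\zeta|^2\mathbf 1_{G_n^c}\big]\le C\rho_n^2\|\zeta\|_p^2.\tag{9}$$

For $n\le T$, (7) gives $\mathrm{Reg}(n)\le2U(T)+C\log(en)$. Thus $\rho_n\le C\min\{1,(1+U(T))n^{-1/8}\}^{\kappa^2}$. Splitting the sum at $n=(1+U(T))^8$ yields
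$$\sum_{n=1}^{T-1}\frac{\rho_n}n\le C\log(e+U(T)).\tag{10}$$

Now sum (6), and bound its last term by Lemma 1(c), (9) and (10). Since $r_0\le C$,
$$|\mathrm{Reg}(T)-\Lambda(T)-U(T)|\le\Big|\sum_{n=1}^{T-1}\chi_n\Big|+C\log(e+U(T)).\tag{11}$$

## C A Maximal Inequality for the Cross Term

**Proposition 1.** *For every policy and $\varepsilon\in(0,1]$,*
$$\int_{F_M}\sup_{T\ge1}\Big(\Big|\sum_{n=1}^{T-1}\chi_n\Big|-\varepsilon U(T)\Big)\,d\theta\le\frac C\varepsilon .$$

The integrand is nonnegative, as $T=1$ shows. For a Borel set $A\subset F_M$ and $s>0$, define
$$\Psi(s,A):=\int\sqrt{(\varphi_s*\mathbf 1_A)(u)}\,du.$$
This quantity is finite and nondecreasing in $A$.

**Lemma 4.** *For every Borel $A\subset F_M$, every $n\ge1$ and either sign,*
$$\int_A(\pm\chi_n-\varepsilon\omega_n)\,d\theta\le\frac C\varepsilon\Big[\Psi\Big(\frac{c_1}n,A\Big)-\Psi\Big(\frac{c_1}{n+1},A\Big)\Big].$$

*Proof.* We may assume that $A$ has positive measure. Fix $s\in[c_1/(n+1),c_1/n]$, and put $q=\varphi_s*\mathbf 1_A>0$ and $Y=Y_n$.

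**[1] Averaging over the posterior.** Let $\nu=\mu_n$ on $\Omega_n$ and $\nu=g(Y)$ otherwise. Then $\nu$ is a function of $\mathcal D_n$, and
$$\chi_n=\mathbb E\langle\theta-Y,g(Y)-\nu\rangle,\qquad\omega_n\ge\mathbb EL(Y,\nu).$$
By Lemma 3(b) and the identity $\varphi_\Gamma=\varphi_{\Gamma-sI}*\varphi_s$,
$$\mathbb E^z[\mathbf 1_A(\theta)\mid\mathcal D_n]=(\varphi_{\Gamma-sI}*q)(Y),\qquad
\mathbb E^z[\mathbf 1_A(\theta)(\theta-Y)\mid\mathcal D_n]=\Gamma\,(\varphi_{\Gamma-sI}*\nabla q)(Y).$$
Put $w(u)=\mp\Gamma\nabla q(u)/(\varepsilon q(u))$. By (5), the left side of the lemma is at most
$$\varepsilon\int dz\;\mathbb E^z\!\int\varphi_{\Gamma-sI}(Y-u)\,q(u)\big[\langle w(u),\nu-g(Y)\rangle-L(Y,\nu)\big]du.\tag{12}$$

**[2] Removing the policy.** Since $\langle Y+w,\nu\rangle\le h(Y+w)$, the bracket is at most $D(Y+w(u),Y)$. Define
$$\ell(u):=\frac{\sqrt d\,c_2|\nabla q(u)|}{n\varepsilon q(u)},\qquad\delta_\ell f(y):=\sum_{k=1}^d\big[f(y+\ell e_k)+f(y-\ell e_k)-2f(y)\big].$$
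By (4), $w(u)$ lies in the convex hull of the points $\pm\ell(u)e_k$. The function $D(\cdot,Y)$ is convex and nonnegative, so (2) bounds the bracket by $\delta_{\ell(u)}h(Y)\ge0$.

Also by (4), $\varphi_{\Gamma-sI}\le C\varphi_{c_2/n}$. After these two bounds, the inner integral is a nonnegative function of $Y$ that does not involve $z$. Lemma 3(c) therefore bounds (12) by
$$C\varepsilon\int q(u)\,\delta_{\ell(u)}(\varphi_{c_2/n}*h)(u)\,du.\tag{13}$$

**[3] Bounding the smoothed curvature.** We claim that, for all $u$ and $\ell\ge0$,
$$\delta_\ell(\varphi_{c_2/n}*h)(u)\le C\ell^2\big(1+n\operatorname{dist}(u,F_M)^2\big).\tag{14}$$
Let $\theta'\in F_M$ be nearest to $u$. The function $f=\varphi_{c_2/n}*D(\cdot,\theta')$ has the same second differences as $\varphi_{c_2/n}*h$. Since $0\le D(y,\theta')\le M|y-\theta'|^2$, integration against the Gaussian kernel and its second derivatives gives
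$$0\le f(y)\le C\big(|y-\theta'|^2+1/n\big),\qquad\|\nabla^2f(y)\|\le C\big(n|y-\theta'|^2+1\big).$$
The first bound proves (14) for $\ell\ge n^{-1/2}$. The second proves it for $\ell<n^{-1/2}$.

Because $A\subset F_M$ and $s\le c_1/n$,
$$q(u)\le\mathbb P\big[\sqrt s\,|\xi|\ge\operatorname{dist}(u,F_M)\big]\le C\big(1+n\operatorname{dist}(u,F_M)^2\big)^{-2}.$$
So the right side of (14) is at most $C\ell^2q(u)^{-1/2}$. Consequently, (13) is at most
$$\frac C{\varepsilon n^2}\int|\nabla q|^2q^{-3/2}\,du.\tag{15}$$

**[4] Integrating along the heat flow.** From $\partial_sq=\frac12\Delta q$,
$$\partial_s\Psi(s,A)=\frac14\int q^{-1/2}\Delta q=\frac18\int|\nabla q|^2q^{-3/2}.$$
Differentiation and integration by parts are justified because $A$ is bounded. Indeed, $q$ has Gaussian decay, $|\nabla q|/q=O(1+|u|)$ and $|\Delta q|/q=O(1+|u|^2)$, locally uniformly in $s$.

Average (15) over the admissible interval of $s$, whose length is at least $c_1/(2n^2)$. This proves the lemma. ∎

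*Proof of Proposition 1.* Fix a sign and an integer $T_0$. Let $T(\theta)$ be the smallest maximizer of $\sum_{n=1}^{T-1}(\pm\chi_n-\varepsilon\omega_n)$ over $1\le T\le T_0$. The Borel sets $A_n=\{\theta\in F_M:T(\theta)>n\}$ decrease with $n$. By Lemma 4, the integral of the maximum is
$$\sum_{n\ge1}\int_{A_n}(\pm\chi_n-\varepsilon\omega_n)\,d\theta\le\frac C\varepsilon\sum_{n\ge1}\Big[\Psi\Big(\frac{c_1}n,A_n\Big)-\Psi\Big(\frac{c_1}{n+1},A_{n+1}\Big)\Big]\le\frac C\varepsilon\Psi(c_1,F_M).$$
Let $T_0\to\infty$ by monotone convergence, and add the bounds for the two signs. ∎

**Proposition 2.** *For every policy and a.e. $\theta\in F_M$, there is $B<\infty$ such that*
$$|\mathrm{Reg}(T)-\Lambda(T)-U(T)|\le B\,\psi(U(T))\quad\text{for all }T.$$
*At such $\theta$, the difference $\mathrm{Reg}-\Lambda$ is bounded below. It is bounded above if and only if $U(\infty)<\infty$.*

*Proof.* Let $R_k(\theta)$ be the integrand of Proposition 1 with $\varepsilon=2^{-k}$. Then $B_0=\sum_{k\ge0}2^{-k}(k+1)^{-2}R_k$ is integrable, and hence finite a.e. For all $k$ and $T$,
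$$\Big|\sum_{n=1}^{T-1}\chi_n\Big|\le2^{-k}U(T)+2^k(k+1)^2B_0.$$
Take the least $k\ge0$ with $2^k\ge\sqrt{1+U(T)}/\log(e+U(T))$. The right side is then at most $C(1+B_0)\psi(U(T))$. Insert this in (11). The last two assertions follow from $\psi(u)=o(u)$. ∎

## D Exploration Costs

From here on, constants may also depend on $\theta$ and the policy. Put $S_n=\sum_{t\le n}x_t\eta_t$. We use two published inequalities.

- **Matrix Chernoff [17].** For adapted matrices $0\preceq A_t\preceq RI$ and $m>0$,
$$\mathbb P\Big[\lambda_{\min}\Big(\sum_{t\le n}A_t\Big)\le\frac m2,\ \ \lambda_{\min}\Big(\sum_{t\le n}\mathbb E[A_t\mid\mathcal H_{t-1}]\Big)\ge m\Big]\le d\,e^{-m/(8R)}.$$
- **Self-normalized bound [1, Theorem 1].** With probability at least $1-\delta$, for all $t$,
$$S_t^\top(I+V_t)^{-1}S_t\le\log\det(I+V_t)+2\log(1/\delta).$$

Call a policy *well conditioned* at $\theta$ if, for some $c>0$, we have $\mathbb P_\theta[\lambda_{\min}(V_n)<cn]=O(n^{-k})$ for every $k$.

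**Lemma 5.**

- *(a) A policy satisfying (1) for some $\lambda>0$ is well conditioned at every $\theta$.*
- *(b) GuardedGreedy is well conditioned at every $\theta\in F_M$ with $\Sigma(\theta)$ invertible.*
- *(c) A policy that is well conditioned at $\theta$ satisfies $\|\hat\theta_n-\theta\|_p\le Cn^{-1/2}$.*
- *(d) If either greedy algorithm is well conditioned at $\theta\in F_M$, its exploration cost at $\theta$ is bounded.*

*Proof.* (a) Choose $R$ with $\mathbb E[\|\mathbf X\|^2\mathbf 1\{\|\mathbf X\|^2>R\}]\le\lambda/2$. Apply the Chernoff bound to $A_t=x_tx_t^\top\mathbf 1\{|x_t|^2\le R\}$ with $m=\lambda n/6$. This argument only needs (1) to hold for all $t\in[n/2,n)$, with probability $1-O(n^{-k})$ for every $k$.

(b) By Markov's inequality, $\operatorname{tr}V_n\le n^{k+1}$ with probability $1-O(n^{-k})$. We have $\hat\theta_t-\theta=(I+V_t)^{-1}(S_t-\theta)$. The self-normalized bound therefore gives, with probability $1-O(n^{-k})$,
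$$|\hat\theta_t-\theta|^2\le\frac{C_k\log n}{1+\lambda_{\min}(V_t)}\quad\text{for all }t\le n.$$
On this event, consider $t\in[n/2,n)$ with $n$ large.

- If round $t+1$ is greedy, then $\lambda_{\min}(V_t)\ge\sqrt{n/2}$. Lemma 1(c) shows that the conditional second moment of $x_{t+1}$ is $\Sigma(\hat\theta_t)\succeq\Sigma(\theta)/2$.
- Otherwise that moment is $\frac1K\sum_i\mathbb E[X_iX_i^\top]\succeq\Sigma(\theta)/K$.

The argument for (a) now applies.

(c) When $\lambda_{\min}(V_n)\ge cn$, we have $|\hat\theta_n-\theta|\le(|S_n|+|\theta|)/(cn)$. The Burkholder and Minkowski inequalities give $\|S_n\|_p\le C\sqrt n$. On the complementary event, use Cauchy–Schwarz and the bound
$$|\hat\theta_n-\theta|\le|\theta|+\Big(\sum_{t\le n}\eta_t^2\Big)^{1/2},\tag{16}$$
which holds for every policy.

(d) We always have $L(\hat\theta_n,\mu_n)\le C|\hat\theta_n|$. So the events $\{\lambda_{\min}(V_n)<cn\}$ contribute a summable amount. Outside them, GuardedGreedy has zero cost for large $n$.

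Outside the same events, LinGreedy plays $x(b)$ with $b=\hat\theta_n+V_n^{-1}\hat\theta_n$, so $|b-\hat\theta_n|\le|\hat\theta_n|/(cn)$. Since $L(b,g(b))=0$, Lemma 1(c,d) bounds its cost by
$$C|b-\hat\theta_n|\big(|\hat\theta_n-\theta|+|b-\theta|\big).$$
By (c), the expected contribution is $O(n^{-3/2})$. ∎

The next lemma relates $U$ to the exploration cost. Appendix F needs it for a general subspace $\mathcal V$, with orthogonal projection $P$. Suppose that
$$\theta\in F_M,\qquad\operatorname{range}\Sigma(\theta)=\mathcal V,\qquad\Sigma(\theta)\succeq P/M.\tag{17}$$
Then $x(\theta)\in\mathcal V$ almost surely. Define the *restricted problem* by replacing each arm outside $\mathcal V$ with the first arm inside it. This is a bandit in $\mathcal V$ with parameter $P\theta$. We mark its quantities with the subscript $\mathcal V$.

We have $h_{\mathcal V}(a)=h_{\mathcal V}(Pa)\le h(a)$, with equality at $a=\theta$. Hence $P\theta$ lies in the set $F_M$ of the restricted problem. By Lemma 1(b), the optimal vectors of the two problems agree almost surely. When $\mathcal V=\mathbb R^d$, the problems coincide.

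**Lemma 6.** *Assume (17). Suppose that the policy plays only in $\mathcal V$ and that $\|\hat\theta_n-P\theta\|_p\le Cn^{-1/2}$. Then*
$$\Big|U(T)-\mathrm{Expl}_{\mathcal V}(T)-\sum_{n=1}^{T-1}\mathbb E(h-h_{\mathcal V})(Y_n^*)\Big|\le C\psi(U(T)).$$

*Proof.* We first show that
$$\mathbb E|PY_n^*-\hat\theta_n|^2\le C\rho_n^2/n.\tag{18}$$
The contribution of $G_n^c$ is covered by (9). On $G_n$, we have $Y_n^*=Y_n$ and
$$(W+\sqrt nI)(Y_n-\theta)=S_n+(W-V_n)^{1/2}\xi'+n^{1/4}\xi,$$
$$(I+V_n)(\hat\theta_n-P\theta)=S_n-P\theta .$$
Apply $P$ to the first equation and subtract the second. Since $PV_n=V_nP=V_n$,
$$(I+V_n)(PY_n-\hat\theta_n)=P\Big[\theta+(W-V_n)^{1/2}\xi'+n^{1/4}\xi-\big(W-V_n+(\sqrt n-1)I\big)(Y_n-\theta)\Big].$$

By (17), $P(\bar\Sigma(\theta)-\Sigma(\theta))=0$. So (8) bounds both $\|P(W-V_n)\|$ and $\|P(W-V_n)^{1/2}\|^2$ by $4n^{1-\kappa/4}$. Moreover, on $G_n$ the eigenvalues of $I+V_n$ on $\mathcal V$ are at least $cn$. The contribution of $G_n$ is thus at most $Cn^{-1-\kappa/4}\le C\rho_n^2/n$. This proves (18).

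Next, write $L(Y_n^*,\mu_n)=(h-h_{\mathcal V})(Y_n^*)+L_{\mathcal V}(PY_n^*,\mu_n)$. Apply Lemma 1(d) to the restricted problem, followed by Cauchy–Schwarz, (18) and (7). This gives
$$\mathbb E\big|L_{\mathcal V}(PY_n^*,\mu_n)-L_{\mathcal V}(\hat\theta_n,\mu_n)\big|\le\frac{C\rho_n}{\sqrt n}\Big(\sqrt{\omega_n}+\frac1{\sqrt n}\Big).$$
Sum over $n$, using Cauchy–Schwarz, $\rho_n\le1$ and (10). ∎

## E Proofs of the Positive Results

Suppose the law is spanning. Then a.e. $\theta$ satisfies (17) with $\mathcal V=\mathbb R^d$ for some integer $M$, so we may fix $M$. At such $\theta$, Lemmas 5(c) and 6 show that every well-conditioned policy satisfies
$$|U(T)-\mathrm{Expl}(T)|\le C\psi(U(T)),\qquad\text{and hence}\qquad U(T)\le C(1+\mathrm{Expl}(T)).\tag{19}$$

**Sufficiency in Theorem 1.** By Lemma 5(b,d), GuardedGreedy is well conditioned and has bounded exploration cost. Thus $U(\infty)<\infty$, and (7) gives $O(\log T)$ regret.

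By Proposition 2, its regret is at most $\Lambda(T)+O(1)$ almost everywhere. By the same proposition, any given competitor has regret at least $\Lambda(T)-O(1)$ almost everywhere. ∎

**Theorem 2.** A diverse law is spanning, and under it LinGreedy satisfies (1). Repeat the preceding proof with Lemma 5(a) in place of Lemma 5(b). ∎

**Theorem 3, statement 1 implies statement 2.** Under transversality every policy satisfies (1), so (19) applies. Together with Proposition 2, it gives
$$|\mathrm{Reg}_\pi-\Lambda-\mathrm{Expl}_\pi|\le C\psi(\mathrm{Expl}_\pi)$$
almost everywhere. The proof of Theorem 2 shows that $\mathrm{Reg}_{\rm LinGreedy}-\Lambda$ is bounded almost everywhere. ∎

## F Proofs of the Converses

Both proofs use the following fact:
$$\text{if }v\ne0\text{ and almost surely some arm is orthogonal to }v,\text{ then }\max\{h(v),h(-v)\}>0.\tag{20}$$
Indeed, $H(\pm v)\ge0$ almost surely. If both means vanished, all arms would be orthogonal to $v$, contrary to Assumption 1.

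### F.1 Necessity in Theorem 1

Suppose that the law is not spanning and that $\pi^\star$ is unbeatable.

**[1] Finding a common subspace.** For each $\theta$, the optimal vectors of rounds $1,2,\dots$ almost surely span $\operatorname{range}\Sigma(\theta)$. By Fubini's theorem, one realization of the contexts has this property for a.e. $\theta$. Subsets of its countably many vectors span only countably many subspaces.

Hence there are a proper subspace $\mathcal V$, an integer $M$ and a compact set $A$ of positive measure such that (17) holds for all $\theta\in A$. By (20), we can choose a unit vector $v\perp\mathcal V$ with $h(v)>0$.

**[2] A competitor that stays in $\mathcal V$.** Run GuardedGreedy in the restricted problem; if $\mathcal V=\{0\}$, always play the zero arm. For $\theta\in A$, Lemma 5(b–d) shows that this policy satisfies the hypotheses of Lemma 6 and has bounded $\mathrm{Expl}_{\mathcal V}$.

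For every $\theta'\in A$ we have $h_{\mathcal V}(y)\ge\langle g(\theta'),y\rangle$. Lemma 1(a) thus gives
$$0\le(h-h_{\mathcal V})(y)\le M\operatorname{dist}(y,A)^2.$$
By (4), (5), Lemma 3(b,c) and a Gaussian tail bound,
$$\sum_{n\ge1}\int_A\mathbb E_\theta\operatorname{dist}(Y_n,A)^2\,d\theta\le C\int\sum_{n\ge1}\operatorname{dist}(y,A)^2e^{-cn\operatorname{dist}(y,A)^2}dy\le C\int e^{-c\operatorname{dist}(y,A)^2/2}dy<\infty.$$
Since $\operatorname{dist}(Y_n^*,A)\le\operatorname{dist}(Y_n,A)$, Lemma 6 shows that this competitor has $U(\infty)<\infty$ at a.e. $\theta\in A$.

By Proposition 2, its regret there is at most $\Lambda+O(1)$. The same must hold for the unbeatable policy $\pi^\star$. Applying Proposition 2 again, $\pi^\star$ has $\sum_n\omega_n<\infty$ at a.e. $\theta\in A$.

**[3] The policy $\pi^\star$ collects finite information along $v$.** On each line parallel to $v$, discard the two extreme points of $A$. This removes a null set. For any remaining $\theta$, there are $s_-<0<s_+$ with $\theta+s_\pm v\in A$.

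Then $H(\theta+s_\pm v)=H(\theta)$ almost surely, because all three maxima are attained in $\mathcal V$. Every arm therefore satisfies $s_\pm\langle X_i,v\rangle\le H(\theta)-\langle X_i,\theta\rangle$. Consequently,
$$c\,|\langle x_{n+1},v\rangle|\le\langle x^\star_{n+1}-x_{n+1},\theta\rangle\le\max_i\langle X_i(n+1)-x_{n+1},Y_n^*\rangle+|Y_n^*-\theta|\,|x^\star_{n+1}-x_{n+1}|.$$

The first term on the right is nonnegative and has mean $\omega_n$. It is therefore almost surely summable, and hence square summable.

For the second term, apply Lemma 1(b) conditionally and then Hölder's inequality. Its expected square is at most
$$C\,\mathbb E\big[|Y_n^*-\theta|^2L(\theta,\mu_n)^\kappa\big]\le\frac{Cr_n^\kappa}n\le\frac{C\omega_n^\kappa}n+\frac C{n^{1+\kappa}}.$$
This is summable by Hölder's inequality, since $\sum_n\omega_n<\infty$. Thus, for a.e. $\theta\in A$,
$$\sum_{t\ge1}\langle x_t,v\rangle^2<\infty\qquad\mathbb P_\theta\text{-almost surely}.$$

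**[4] Linear regret elsewhere.** Since $h(v)>0$ and $A$ is bounded, there is $s>0$ with $h(\theta+sv)\ge h(\theta)+2$ for all $\theta\in A$.

Fix $\theta$ as in Step 3. Put $\theta'=\theta+sv$ and $\alpha_t=\langle x_t,v\rangle$. Choose $R$ so that the events $E_T=\{\sum_{t\le T}\alpha_t^2\le R\}$ satisfy $\mathbb P_\theta[E_T]\ge\frac12$ for all $T$.

Under $\mathbb P_{\theta'}$, the likelihood ratio $d\mathbb P_\theta/d\mathbb P_{\theta'}$ on $\mathcal H_T$ equals
$$\exp\Big(-s\sum_{t\le T}\alpha_t\eta_t-\frac{s^2}2\sum_{t\le T}\alpha_t^2\Big).$$
Its square is a mean-one exponential martingale times $\exp(s^2\sum_{t\le T}\alpha_t^2)$. Cauchy–Schwarz therefore gives $\mathbb P_{\theta'}[E_T]\ge\frac14e^{-s^2R}$.

On $E_T$, the sum of the reward gaps at $\theta'$ is at least
$$\sum_{t\le T}\Big[\max_i\langle X_i(t),\theta'\rangle-\max_i\langle X_i(t),\theta\rangle\Big]-s\sqrt{RT}.$$
By the law of large numbers, this expression exceeds $T$ with probability tending to one. Gaps are nonnegative, so $\pi^\star$ has linear regret at a.e. point of $A+sv$.

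Finally, consider the policy that plays uniformly in rounds $1,4,9,\dots$ and otherwise acts greedily on the ridge estimate from those rounds. By Assumption 1 and Lemma 5(a,c), this estimate converges in $L^1$ at every parameter. Since $D(\theta,b)\le C|\theta-b|$ always holds, the policy has $o(T)$ regret everywhere. It beats $\pi^\star$ by an unbounded amount on a set of positive measure, a contradiction. ∎

### F.2 Necessity in Theorem 3

Assume statement 2. By (16), every policy has $\mathrm{Expl}_\pi=O(T^{3/2})$, so $\psi(\mathrm{Expl}_\pi)=o(T)$. Thus, for every $\pi$ and a.e. $\theta$,
$$\mathrm{Reg}_\pi-\mathrm{Expl}_\pi=\mathrm{Reg}_{\rm LinGreedy}+o(T).$$
For the uniformly random policy, the left side is $o(T)$ by Lemma 5(a,c). It is therefore $o(T)$ almost everywhere for every policy.

Suppose transversality fails in a direction $v$. Let $\pi$ always play the first arm orthogonal to $v$, and let $\mu\perp v$ be the mean of that selection. Then
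$$h(\theta)-\langle\theta,\mu\rangle=\lim_{T\to\infty}\mathrm{Expl}_\pi(T,\theta)/T\quad\text{for a.e. }\theta.$$
The law of this policy's data is unchanged when $\theta$ moves along $v$, and so is its exploration cost. By Fubini's theorem and continuity, $h$ is constant on every line parallel to $v$. Hence $h(\pm v)=h(0)=0$, contradicting (20). ∎

## G Discussion and Limitations

- The additive constant and the exceptional null set depend on the competitor, and the constant also depends on $\theta$. We do not track dependence on $d$ or $K$, so the results complement finite-time bounds such as those of [10].
- Contexts are identically distributed here, whereas [10] requires only independence. Gaussian noise is used in an essential way in Lemma 3.
- Contexts with no moment above the second are not covered.
- For laws that are spanning but not diverse, we do not determine when the safeguard can be removed.
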